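# Linear Trajectories and Sharp Gain Growth for Finite-Frequency Negative Imaginary Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Chen and Khong call a causal finite-gain system negative imaginary (NI) if an input-output inequality holds on all sufficiently wide frequency bands. We characterize this class without assuming continuity or time invariance. A system is NI exactly when each of its trajectories is a trajectory of some linear time-invariant (LTI) NI system, with a common gain bound. We then determine what the static and instantaneous loop conditions of that paper guarantee. If the instantaneous condition holds uniformly in time, and compactly supported inputs give integrable outputs, then the closed-loop gain on $[0,T]$ is $O(T)$. It is $O(\sqrt T)$ if, in addition, one component is rational, strictly proper and strictly NI, with negative definite slope at the origin. Scalar examples attain both rates, and the second rate requires a component that is not LTI. In particular, the finite-gain conclusion stated in that paper does not hold in general.

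## 1 Introduction

Negative imaginary (NI) systems model flexible structures with colocated force inputs and position outputs. A positive feedback loop of stable rational NI systems, one of them strict, can be tested for stability at the frequencies zero and infinity alone (Lanzon & Petersen, 2008; Lanzon & Chen, 2017). Khong, Petersen and Rantzer (2018) derived such tests from integral quadratic constraints (IQCs). In infinite dimensions, Opmeer (2011) proved asymptotic stability for a class of NI loops and showed that input-output stability can fail.

Most nonlinear extensions work in the time domain, through counterclockwise (CCW) dynamics (Angeli, 2006) or storage functions (Ghallab, Mabrok, & Petersen, 2018; Shi & Manchester, 2026). Zhao, Chen and Khong (2021), cited below as ZCK, instead impose the NI inequality on every sufficiently wide finite band. Their Theorem 1 asserts finite-gain feedback stability under a constraint on time-integrated signals and a bound on instantaneous gains. Band-wise constraints also occur in hybrid passivity theory (Forbes & Damaren, 2010), and intermodulation is known to obstruct finite-frequency analysis of parameter-varying systems (Zhang, Heiland, Benner, & Du, 2025). These works do not identify the systems that the definition of ZCK admits, or the worst behaviour of their feedback loops.

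We address both questions. Theorem 1 shows that the only freedom of a nonlinear NI system is to select, causally, which linear time-invariant (LTI) NI system it imitates. Interpolation of a data record by an LTI system is familiar from model validation (Poolla et al., 1994). Here the band inequalities force every record to have an interpolant. Theorem 2 uses this structure to bound the closed-loop gain on $[0,T]$, under the loop conditions of ZCK supplemented by uniformity in time and integrability of responses. The sharp order is $T$. It drops to $\sqrt T$ for a class of rational plants containing $1/(s+1)$, although LTI partners of these plants give bounded gain.

Section 2 fixes the setting, and Section 3 proves the characterization. Section 4 states the main result and proves its upper bounds. Section 5 constructs the matching examples, and Section 6 concludes.

## 2 Notation and Preliminaries

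### 2.1 Basic Notation

The spaces $\mathcal L_1$, $\mathcal L_2$ and $\mathcal L_{2e}$ consist of the integrable, square integrable and locally square integrable signals $[0,\infty)\to\mathbb R^n$. Signals are extended by zero to negative times. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $\mathcal L_2$ norm and inner product, $\hat u$ for the Laplace transform, and $\bar u=\int_0^\infty u\,dt$. Truncation after time $T$ is $\Gamma_T$, and delay by $r\ge0$ is $S_r$. Throughout, $s=\sigma+j\omega$. For a square matrix, $\operatorname{Im}A=(A-A^*)/(2j)$.

The space $\mathcal H_\infty$ consists of the bounded holomorphic matrix functions on $\sigma>0$ that are real on the positive axis. We identify them with the bounded linear operators on $\mathcal L_2$ that commute with all delays; the two norms agree (Weiss, 1991). If $K$ is holomorphic and bounded by $M$ on $\operatorname{Re}s\ge\sigma>0$, exponential weighting gives

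$$\|\Gamma_TKv\|\le e^{\sigma T}M\|\Gamma_Tv\|.\tag{1}$$

Let $\mathcal G_\kappa$ be the set of square $G\in\mathcal H_\infty$, of the size required by the context, with $\|G\|_\infty\le\kappa$ and $\operatorname{Im}G(j\omega)\le0$ for almost every $\omega>0$. This set is bounded and weak-* closed in $\mathcal L_\infty$. Hence every sequence in it has a subsequence $G_k$ and a limit $G\in\mathcal G_\kappa$ such that $G_kv\to Gv$ weakly for all $v\in\mathcal L_2$.

### 2.2 Nonlinear Systems

A *system* is a causal map $P:\mathcal L_{2e}\to\mathcal L_{2e}$ with $P0=0$. It is *stable* if $\|\Gamma_TPu\|\le\kappa\|\Gamma_Tu\|$ for some $\kappa$ and all $u,T$. The least such $\kappa$ is $\|P\|$. For $u,y\in\mathcal L_2$, define the even, locally integrable function

$$\rho_{u,y}(\omega)=\operatorname{Re}\big(\hat u(j\omega)^*\,j\omega\,\hat y(j\omega)\big).$$

**Definition 1 (ZCK, Definition 7).** A stable system $P$ is *NI* if there are $b^*\ge a^*>0$ such that

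$$\int_a^b\rho_{u,Pu}\,d\omega\ge0\quad\text{for all }u\in\mathcal L_2,\ 0<a\le a^*,\ b^*\le b<\infty.\tag{2}$$

It is *strictly NI* (SNI) if the right side can be replaced by $\epsilon(a,b)\int_a^b|\hat u|^2d\omega$ with $\epsilon(a,b)>0$.

A system has *window gain* $(\gamma,\Delta)$, with $\Delta>0$, if for all $T\ge0$,

$$\Gamma_Tu=\Gamma_Tv\ \Longrightarrow\ \|\Gamma_{T+\Delta}(Pu-Pv)\|\le\gamma\|\Gamma_{T+\Delta}(u-v)\|.$$

The instantaneous gain used in ZCK is the infimum of such $\gamma$ when $\Delta$ may depend on $T$.

The loop $P\#C$ is given by $d_1=u_1-Cu_2$ and $d_2=u_2-Pu_1$. It is *well-posed* if $(u_1,u_2)\mapsto(d_1,d_2)$ has a causal inverse on $\mathcal L_{2e}\times\mathcal L_{2e}$. Its *finite-horizon gain* $g(T)$ is then the least constant such that

$$\|\Gamma_T(u_1,u_2)\|\le g(T)\|\Gamma_T(d_1,d_2)\|$$

on all trajectories. The loop is stable exactly when $g$ is bounded.

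## 3 Structure of Nonlinear Negative Imaginariness

**Theorem 1.** *A system $P$ is NI if and only if there is $\kappa<\infty$ such that, for every $u\in\mathcal L_{2e}$, some $G\in\mathcal G_\kappa$ satisfies $Pu=Gu$. One may take $\kappa=\|P\|$. If $P$ has window gain $(\gamma,\Delta)$, one may also require $\|\Gamma_\Delta G\|\le\gamma$.*

We call such a $G$ a *model* of $P$ at $u$. Sufficiency follows from $\rho_{u,Gu}=-\omega\,\hat u^*(\operatorname{Im}G)\hat u$. Necessity is proved in the next two subsections.

### 3.1 From Bands to Single Frequencies

**Proposition 1.** *If $P$ is NI, then $\rho_{u,Pu}\ge0$ almost everywhere, for every $u\in\mathcal L_2$.*

The proof continues a given input so as to erase part of its spectrum. It uses the quenching function of Carleman, Goluzin and Krylov (see Aizenberg, 1993), whose group delay sorts the frequencies of a band by arrival time.

Fix $0<a<b$ and put $B=\{a<|\omega|<b\}$. On $B$, let

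$$\varphi(\omega)=\frac1\pi\log\left|\frac{(\omega-a)(\omega+b)}{(\omega+a)(\omega-b)}\right|,\qquad
\varphi'(\omega)=\frac2\pi\left(\frac a{\omega^2-a^2}+\frac b{b^2-\omega^2}\right).$$

Let $\Pi$ and $\Pi_\theta$ be the orthogonal projections of $\mathcal L_2(\mathbb R)$ onto the frequencies in $B$ and in $B_\theta=\{\omega\in B:\varphi'(\omega)<\theta\}$.

**Lemma 1.** *Let $Q$ be stable, with $\langle\Pi u,Qu\rangle\ge0$ for all $u\in\mathcal L_2$. Then $\langle\Pi_\theta u,Qu\rangle\ge0$ for all $u\in\mathcal L_2$ and $\theta>0$.*

*Proof.* Define

$$F_N(s)=\exp\left(-N+\frac N\pi\int_B\frac{d\xi}{s-j\xi}\right).$$

Then $e^{-N}\le|F_N|\le1$, so $F_N^{\pm1}\in\mathcal H_\infty$. On the imaginary axis, $F_N=e^{-jN\varphi}$ on $B$, and $|F_N|=e^{-N}$ almost everywhere off $B$. We claim that

$$\|\Gamma_{N\theta}F_Nx-F_N\Pi_\theta x\|\to0\quad\text{as }N\to\infty,\text{ for every }x\in\mathcal L_2(\mathbb R).\tag{3}$$

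The operators are uniformly bounded and $\{\varphi'=\theta\}$ is finite, so it suffices to check three kinds of $x$.

- If $\hat x$ vanishes on $B$, the norm in (3) is at most $e^{-N}\|x\|$.
- Let $\hat x$ be smooth with compact support in $B_\theta$. For $t\ge N\theta$, the phase $\omega t-N\varphi(\omega)$ has derivative at least $c(N+|t-N\theta|)$ on that support. One integration by parts gives $|F_Nx(t)|\le c'/(N+|t-N\theta|)$. Thus $\|(I-\Gamma_{N\theta})F_Nx\|\to0$.
- If $\hat x$ is smooth with compact support in $\{\varphi'>\theta\}$, the same estimate holds for $t\le N\theta$. Thus $\|\Gamma_{N\theta}F_Nx\|\to0$.

Now fix $u$ and set

$$p_N=\Gamma_{N\theta}F_Nu,\qquad u_N=F_N^{-1}p_N,\qquad y_N=Qu_N.$$

By causality, $u_N=u$ and $y_N=Qu$ on $[0,N\theta]$. By (3), $\|(I-\Pi)p_N\|\to0$, and therefore

$$e^{-N}\|u_N\|\le e^{-N}\|u\|+\|(I-\Pi)p_N\|\to0.$$

The hypothesis gives

$$\langle F_Nu_N,F_Ny_N\rangle=\langle\Pi u_N,y_N\rangle+e^{-2N}\langle(I-\Pi)u_N,y_N\rangle\ge-\|Q\|e^{-2N}\|u_N\|^2.$$

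The right side tends to zero. The left side equals $\langle\Gamma_{N\theta}F_Nu,\Gamma_{N\theta}F_NQu\rangle$, which tends to $\langle\Pi_\theta u,Qu\rangle$ by (3). ∎

*Proof of Proposition 1.* Take $a<a^*$ and $b>b^*$. Choose a smooth compactly supported function $m$ with $m(-\omega)=m(\omega)^*$ and $e^{m(\omega)}=j\omega$ on $B$. It is the Fourier transform of a real integrable function $\mu$. Put

$$M_1(s)=\exp\int_0^\infty\mu(-t)e^{-st}dt,\qquad M_2(s)=\exp\int_0^\infty\mu(t)e^{-st}dt.$$

Both are invertible in $\mathcal H_\infty$, and $M_1^*M_2=j\omega$ on $B$. By (2), Lemma 1 applies to $Q=M_2PM_1^{-1}$. Hence $\rho_{u,Pu}$ has nonnegative integral over $B_\theta\cap(0,\infty)$ for every $\theta$.

As a function of $\omega^2\in(a^2,b^2)$, $\varphi'$ is strictly convex and tends to infinity at both ends. Its minimum is attained at

$$\omega_*^2=\sqrt{ab}\,\big(a+b-\sqrt{ab}\big).$$

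As $\theta$ decreases to this minimum, the sets $B_\theta\cap(0,\infty)$ are intervals that contain $\omega_*$ and shrink to it. Moreover, $\omega_*\to0$ as $a\to0$, and $\omega_*\to\infty$ as $b\to\infty$. By connectedness, every positive frequency equals $\omega_*$ for some admissible $(a,b)$. Thus $\rho_{u,Pu}\ge0$ at all its positive Lebesgue points. ∎

### 3.2 Reduction to LTI Models

Let $\mathcal K$ be the set of pairs $(p,q)\in\mathcal L_2\times\mathcal L_2$ with $\rho_{p,q}\ge0$ almost everywhere. It is closed, and it is preserved when one scalar $\mathcal H_\infty$ filter is applied to both entries. A *delay filter* is a finite real linear combination of delays.

**Lemma 2.** *Let $P$ be NI, $E$ a delay filter, $u\in\mathcal L_2$ and $T>0$. There is $q\in\mathcal L_2$ with $(\Gamma_TEu,q)\in\mathcal K$ and $\Gamma_Tq=\Gamma_TEPu$.*

*Proof.* If $\Gamma_TE=0$, take $q=0$. Otherwise write $E=cS_r(I+D)$, where $r<T$ and all delays in $D$ are at least some $\ell>0$. Let $\lambda$ be the Taylor polynomial of $\log(1+z)$ of degree $k>T/\ell$, and put $F=e^{\lambda(D)}$. Then $F^{\pm1}\in\mathcal H_\infty$. Since $F-(I+D)$ is a multiple of $D^{k+1}$ in $\mathcal H_\infty$, we have $\Gamma_TF=\Gamma_T(I+D)$.

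The input $u'=F^{-1}\Gamma_{T-r}Fu$ agrees with $u$ on $[0,T-r]$. By Proposition 1, $(cS_rFu',\,cS_rFPu')\in\mathcal K$. Its first entry is $\Gamma_TEu$, and its second agrees with $EPu$ on $[0,T]$. ∎

We now append test inputs of rapidly increasing size to $u$, and superpose them by a delay filter. Generating many inputs from shifts of one record is the idea behind persistent excitation (Willems et al., 2005). Extracting an operator from a passive linear relation goes back to Youla, Castriota and Carlin (1959).

*Proof of Theorem 1.* Let $P$ be NI and $\kappa=\|P\|$. It suffices to treat $u\in\mathcal L_2$. For $u\in\mathcal L_{2e}$, a subsequential limit of models at $\Gamma_ku$ is a model at $u$.

**Step 1: probing.** Put $v_0=u$, and let $v_1,v_2,\dots$ be dense in $\mathcal L_2$. For an integer $N\ge2$, set $L=2N$ and

$$u_N=\sum_{i=0}^NN^iS_{iL}\Gamma_Nv_i,\qquad y_N=Pu_N.$$

Let $z_{i,N}(t)=N^{-i}y_N(t+iL)$ on $[0,L]$, and zero elsewhere. For fixed $i$, the norms of $\Gamma_{iL}u_N$ and $\Gamma_{iL}y_N$ are $O(N^{i-1})$. Hence, with errors measured in $\mathcal L_2$,

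$$\begin{aligned}N^{-i}\Gamma_{(i+1)L}u_N&=S_{iL}\Gamma_Nv_i+O(1/N),\\ N^{-i}\Gamma_{(i+1)L}y_N&=S_{iL}z_{i,N}+O(1/N).\end{aligned}\tag{4}$$

In particular, $\|z_{i,N}\|\le\kappa\|v_i\|+O(1/N)$. Along a diagonal subsequence, each $z_{i,N}$ converges weakly to some $z_i$ with $\|z_i\|\le\kappa\|v_i\|$. Causality gives $z_0=Pu$. If $P$ has window gain $(\gamma,\Delta)$, comparing the inputs $u_N$ and $\Gamma_{iL}u_N$ also gives $\|\Gamma_\Delta z_i\|\le\gamma\|v_i\|$.

**Step 2: superposition.** Fix delay filters $A_0,\dots,A_m$ with delays at most $r$. We show that $v=\sum A_iv_i$ and $z=\sum A_iz_i$ satisfy $(v,z)\in\mathcal K$. Apply Lemma 2 to $u_N$, with

$$E=\sum_{i=0}^mN^{-i}S_{(m-i)L}A_i,\qquad T=(m+1)L.$$

Up to time $T$, the $i$th summand uses its argument only up to time $(i+1)L$. By (4), the resulting pair $(p_N,q_N)\in\mathcal K$ satisfies

$$p_N=S_{mL}\Gamma_L\sum A_i\Gamma_Nv_i+O(1/N),\qquad\Gamma_Tq_N=S_{mL}\Gamma_L\sum A_iz_{i,N}+O(1/N).$$

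Also, $p_N$ vanishes after time $mL+N+r=T-N+r$.

For real $\psi\in C_c^\infty(\mathbb R)$, let $\Psi$ be the bounded convolution operator with frequency response $-j\omega|\hat\psi|^2$. Its kernel has compact support, so $\Psi p_N$ vanishes after $T$ for large $N$. Therefore

$$\langle\Psi p_N,\Gamma_Tq_N\rangle=\langle\Psi p_N,q_N\rangle=\frac1{2\pi}\int_{\mathbb R}|\hat\psi|^2\rho_{p_N,q_N}\,d\omega\ge0.$$

After translation by $-mL$, $p_N$ converges strongly to $v$, and $\Gamma_Tq_N$ converges weakly to $z$. Thus $\int|\hat\psi|^2\rho_{v,z}\,d\omega\ge0$. By approximation this holds for every real Schwartz function $\psi$, and so for every real even $\hat\psi\in C_c^\infty$. Since $\rho_{v,z}$ is even, $(v,z)\in\mathcal K$.

**Step 3: the model.** Let $\mathcal R$ be the closed linear span of all pairs $(S_rv_i,S_rz_i)$. It is delay invariant and, by Step 2, contained in $\mathcal K$. It is also weakly closed. By density of the $v_i$, every $v\in\mathcal L_2$ therefore has a partner $z'$ with $(v,z')\in\mathcal R$ and $\|z'\|\le\kappa\|v\|$.

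Suppose $(0,z)\in\mathcal R$. Then $(v,z'+kz)\in\mathcal K$ for all integers $k$, which forces $\rho_{v,z}=0$. Taking $v=S_1z$ gives $\omega\sin\omega\,|\hat z|^2=0$, so $z=0$. Hence $\mathcal R$ is the graph of some $G\in\mathcal H_\infty$ with $\|G\|_\infty\le\kappa$ and $Gu=Pu$. The window bound follows by density.

Finally, take $v=(x_1+x_2S_1)e^{-t}$ with $x_1,x_2\in\mathbb Q^n$. For $\omega\notin\pi\mathbb Z$, the vectors $x_1+e^{-j\omega}x_2$ are dense in $\mathbb C^n$. So $\rho_{v,Gv}\ge0$ gives $\operatorname{Im}G(j\omega)\le0$ for almost every $\omega>0$. ∎

### 3.3 Relations to Regular Systems and CCW Dynamics

The model can depend on the input, as Section 5.2 shows. Either of two regularity assumptions prevents this.

**Corollary 1.** *An NI system $P$ is LTI if*

*(a) it commutes with delays and is continuous on $\mathcal L_2$; or*

*(b) for each $T$ there is $\ell_T$ with $\|\Gamma_T(Pu-Pv)\|\le\ell_T\|\Gamma_T(u-v)\|$ for all $u,v$.*

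*Proof.* It suffices to show that finitely many inputs $v_k\in\mathcal L_2$ share a model on any interval $[0,L]$. Let $\chi_i$ be the $i$th coordinate vector times $1_{[0,L]}$, and put $\pi_N=\sum_{i=1}^nN^iS_{(i-1)L}\chi_i$. Let $G_{k,N}$ be a model at $N^{-n-1}\pi_N+S_{nL}v_k$ in case (a), and at $\Gamma_Lv_k+S_L\pi_N$ in case (b). Then

$$\|\Gamma_{nL}(G_{k,N}-G_{1,N})\pi_N\|=O(1),$$

by causality in (a), and by the Lipschitz bound in (b). Truncating at $iL$ and dividing by $N^i$ gives $\Gamma_L(G_{k,N}-G_{1,N})\chi_i\to0$. Limits $G_k$ along a common subsequence thus have equal step responses on $[0,L]$, so $\Gamma_LG_k=\Gamma_LG_1$. Also $\Gamma_LPv_k=\Gamma_LG_kv_k$, by continuity and time invariance in (a), and by causality in (b). ∎

**Remark 1.** The system $\dot y=-y-\tanh y+u$, $y(0)=0$, is stable, continuous, time invariant and nonlinear, so it is not NI. Yet $\dot y\in\mathcal L_2$ for $u\in\mathcal L_2$, and $\int_0^Tu\dot y\,dt\ge\int_0^T\dot y^2dt$. The implication from CCW dynamics to NI in Lemma 3 of ZCK therefore fails. The frequency cutoffs in its proof depend on the input.

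## 4 Main Result

For a real symmetric $2n\times2n$ matrix $\Xi$, let $\Xi[y,u]$ denote its quadratic form at the stacked vector $(y,u)$.

**Assumption 1.**

(i) There are $\Xi$ and $\epsilon>0$ such that
$$\Xi[\overline{Pu},\bar u]\le-\epsilon|\bar u|^2,\qquad\Xi[\bar u,\tau\overline{Cu}]\ge0\quad(0\le\tau\le1),$$
each inequality holding whenever its input and output lie in $\mathcal L_1\cap\mathcal L_2$.

(ii) $P$ and $C$ have window gains $(\gamma_P,\Delta)$ and $(\gamma_C,\Delta)$ with $\gamma_P\gamma_C<1$.

(iii) $P$ and $C$ map compactly supported $\mathcal L_2$ inputs into $\mathcal L_1$.

Item (i) is the static condition of ZCK. Item (ii) is their instantaneous condition, made uniform in time. Item (iii) is added so that (i) is not vacuous.

**Theorem 2.** *Let $P$ and $C$ be NI and satisfy Assumption 1. Then $P\#C$ is well-posed, and the following hold with constants independent of $T$.*

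*(a) $g(T)\le cT$ for $T\ge1$.*

*(b) Suppose also that $P\in\mathcal H_\infty$ is rational and strictly proper, with $\operatorname{Im}P(j\omega)<0$ for $\omega>0$ and $P'(0)+P'(0)^T<0$. Then $g(T)\le c\sqrt T$ for $T\ge1$. If moreover $C$ is LTI, then $g$ is bounded.*

*Both rates are sharp. There is a scalar LTI loop as in (a) with $g(T)\ge T/(2\sqrt3)$ for all $T$. There is a scalar loop as in (b) with $g(T)\ge c'\sqrt T$ for some $c'>0$ and all large $T$. In both, $P$ is SNI of first order, while $C$ is Lipschitz on bounded subsets of $\mathcal L_2$ and has instantaneous gain zero.*

**Remark 2.** The first example is globally Lipschitz and meets every hypothesis of Theorem 1 of ZCK, so that theorem is false as stated. Its proof passes from limits for individual inputs to frequency cutoffs valid for all inputs. Their Proposition 3, which assumes such cutoffs, is not affected.

### 4.1 Three Lemmas

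Models need not be rational, or continuous on the imaginary axis. They do have static and instantaneous values, by the following form of the classical Herglotz representation.

**Lemma 3.** *For $G\in\mathcal G_\kappa$, the limits $G_0$ and $G_\infty$ of $G(\sigma)$ as $\sigma\to0$ and $\sigma\to\infty$ exist and are real symmetric. There is a positive semidefinite matrix measure $\nu$, of total mass $G_0-G_\infty$, such that*

$$G(s)=G_\infty+\int_{\mathbb R}k_s(\xi)\,d\nu(\xi),\qquad k_s(\xi)=\frac{j\xi}{j\xi-s}.\tag{5}$$

*Proof.* Put $d\nu=-\operatorname{Im}G(j\xi)\,d\xi/(\pi\xi)$, which is positive semidefinite on both half-lines. The Schwarz formula for the bounded function $jG$ gives

$$G(s)=D+\int\Big(k_s(\xi)-\frac{\xi^2}{1+\xi^2}\Big)d\nu,\qquad D=D^*.$$

The Hermitian part of $G(\sigma)-G(1/\sigma)$ is the integral of $\xi^2/(\xi^2+\sigma^2)-\xi^2/(\xi^2+\sigma^{-2})$. Monotone convergence as $\sigma\to0$ shows that $\nu(\mathbb R)\le2\kappa I$. This gives (5) with a Hermitian constant. Dominated convergence gives the two limits, which are real because $G(\sigma)$ is. ∎

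A trajectory tests the static condition in one direction only. The next lemma provides a model that satisfies it in all directions.

**Lemma 4.** *Let $P$ be NI and satisfy Assumption 1(iii). Given $u\in\mathcal L_{2e}$ and $T>0$, there is a continuation of $\Gamma_Tu$ at which every model $G$ has the following property. For each $x\in\mathbb R^n$, the pair $(G_0x,x)$ is a limit of pairs $(\overline{Pv},\bar v)$ with $v\in\mathcal L_2$ compactly supported.*

*Proof.* Let $x_1,x_2,\dots$ list every vector of $\mathbb Q^n$ infinitely often. Start from $v_0=\Gamma_Tu$ and $T_0=T$. Obtain $v_k$ from $v_{k-1}$ by adding a constant on $(T_{k-1},T_{k-1}+1]$, chosen so that $\bar v_k=x_k$. Put $y_k=Pv_k\in\mathcal L_1$. Choose $0<\sigma_k<1/k$, and then $T_k\ge T_{k-1}+1$, so that

$$|\hat v_k(\sigma_k)-x_k|+|\hat y_k(\sigma_k)-\bar y_k|<\frac1k,\qquad\frac{\|v_k\|e^{-\sigma_kT_k}}{\sqrt{2\sigma_k}}<\frac1k.$$

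Let $G\in\mathcal G_\kappa$, with $\kappa\ge\|P\|$, be a model at the input that equals $v_k$ on $[0,T_k]$ for every $k$. Then $Gv_k-y_k$ vanishes on $[0,T_k]$ and has norm at most $2\kappa\|v_k\|$. Evaluating its transform at $\sigma_k$ gives $|G(\sigma_k)x_k-\bar y_k|=O(1/k)$. Along the indices with $x_k=x$, we obtain $\bar y_k\to G_0x$. The claim for real $x$ follows by density. ∎

The third lemma is a quantitative version of the energy argument behind the linear NI stability theorem.

**Lemma 5.** *Let $H\in\mathcal G_\kappa$. Suppose $\|H_0^{-1}\|\le\mu$, $\|H(s)^{-1}\|\le\mu$ for $\sigma\ge\sigma_0>0$, and $H_0$ and $H_\infty$ have the same inertia. Then $H(s)$ is invertible for $\sigma>0$, and*

$$\|H(s)^{-1}\|\le c\left(1+\frac{\min\{|s|,1\}}\sigma\right),\qquad c=c(\kappa,\mu,\sigma_0).\tag{6}$$

*Proof.* Note that $\|H_\infty^{-1}\|\le\mu$. Put $\beta=1/(3\mu)$ and $R_i=H_0-H_\infty+i\beta I>0$ for $i=1,2$. For $0\le t\le1$,

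$$H_\infty\le H_\infty+tR_2\le H_0+2\beta I.$$

The outer matrices are nonsingular with equal inertia. By monotonicity of eigenvalues, the middle one is nonsingular. So is $R_2^{-1}+tH_\infty^{-1}=R_2^{-1}(H_\infty+tR_2)H_\infty^{-1}$, which therefore stays positive definite up to $t=1$. Consequently,

$$R_1^{-1}+H_\infty^{-1}\ge R_1^{-1}-R_2^{-1}\ge\delta I,\qquad\delta=\beta/(2\kappa+2\beta)^2.$$

For $x\in\mathbb C^{\dim H}$, let $e=H(s)x$ and $w=e-H_\infty x=\int k_s\,d\nu\,x$. Direct calculation gives $\operatorname{Re}(sk_s)=\sigma|k_s|^2$. Expand $\int(k_sx-\eta)^*d\nu\,(k_sx-\eta)\ge0$ at $\eta=R_1^{-1}w$, and use $\nu(\mathbb R)\le R_1$. This yields

$$\operatorname{Re}(s\,x^*w)=\sigma\int|k_s|^2x^*d\nu\,x\ge\sigma\,w^*R_1^{-1}w.$$

Since $x=H_\infty^{-1}(e-w)$, it follows that

$$\operatorname{Re}(s\,e^*H_\infty^{-1}w)\ge\sigma\delta|w|^2.\tag{7}$$

Thus $|w|\le\mu|s||e|/(\sigma\delta)$ and $|x|\le\mu(|e|+|w|)$. This proves invertibility, and (6) for $|s|\le1$.

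By (7), $Z(s)=s(H_\infty^{-1}-H(s)^{-1})$ has nonnegative Hermitian part. For scalar holomorphic $f$ with $\operatorname{Re}f\ge0$, Carathéodory's inequality gives $|f(\sigma+j\omega)|\le(\sigma_0/\sigma)|f(\sigma_0+j\omega)|$ when $\sigma\le\sigma_0$. Apply it to $f=e^*Ze$. Since a matrix norm is at most twice the numerical radius,

$$\|Z(s)\|\le4\mu(\sigma_0/\sigma)\,|\sigma_0+j\omega|.$$

Dividing by $|s|\ge1$ proves the remaining case. ∎

### 4.2 Proof of the Upper Bounds

By Assumption 1(ii), the equation $u_1=d_1+C(d_2+Pu_1)$ is a contraction on each successive interval of length $\Delta$. This proves well-posedness.

Fix a trajectory and $T\ge1$, and put $\kappa=\max\{\|P\|,\|C\|\}$. Theorem 1 and Lemma 4 give $X,Y\in\mathcal G_\kappa$ that reproduce $Pu_1$ and $Cu_2$ on $[0,T]$. They satisfy $\|\Gamma_\Delta X\|\le\gamma_P$ and $\|\Gamma_\Delta Y\|\le\gamma_C$, and for all real $x$ and $0\le\tau\le1$,

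$$\Xi[X_0x,x]\le-\epsilon|x|^2,\qquad\Xi[x,\tau Y_0x]\ge0.$$

On $[0,T]$, the loop equations read

$$H\begin{bmatrix}u_1\\u_2\end{bmatrix}=-\begin{bmatrix}d_2\\d_1\end{bmatrix},\qquad H=\begin{bmatrix}X&-I\\-I&Y\end{bmatrix}\in\mathcal G_{\kappa+1}.$$

All constants below are independent of the trajectory and of $T$.

**Part (a).** Subtracting $\Xi[X_0x,x]$ from $\Xi[X_0x,\tau Y_0X_0x]$ gives

$$\epsilon|x|\le(1+\kappa)^2\|\Xi\|\,|(I-\tau Y_0X_0)x|.$$

This bounds $H_0^{-1}$ by block inversion. It also shows that $H_0$ stays nonsingular when $Y_0$ is scaled down to zero. Hence $H_0$ has $n$ positive and $n$ negative eigenvalues.

Next, apply $X$ to the complex input $e^{-s^*t}x$, and split the Laplace integral of the output at time $\Delta$. The Cauchy–Schwarz inequality gives $\|X(s)\|\le\gamma_P+\kappa e^{-\sigma\Delta}$, and likewise for $Y$. So $\|X(s)\|\|Y(s)\|\le(1+\gamma_P\gamma_C)/2<1$ on a fixed half-plane $\sigma\ge\sigma_0$, where $H^{-1}$ is therefore bounded. Scaling $Y_\infty$ to zero shows that $H_\infty$ has the same inertia as $H_0$.

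Lemma 5 now bounds $H^{-1}$ by $cT$ on $\operatorname{Re}s\ge1/T$. Part (a) follows from (1).

**Part (b).** Here we may take $X=P$. Choose $\Omega$ such that $\kappa\|P(s)\|\le1/2$ for $|s|\ge\Omega$, so that $H^{-1}$ is bounded there. By conjugate symmetry, it remains to treat $|s|\le\Omega$ and $\omega\ge0$.

The hypotheses on $P$ give $-\operatorname{Im}P(s)\ge(m\omega-c\sigma)I$ on this region, for some $m>0$. For $\omega>0$ we have

$$-\operatorname{Im}k_s(\xi)=\frac{\sigma\xi}{|j\xi-s|^2}\ge-\frac\sigma{4\omega},$$

so (5) gives $-\operatorname{Im}Y(s)\ge-\kappa\sigma/(2\omega)\,I$.

Let $e=H(s)x$ with $x=(x_1,x_2)$. The first block row gives $|x|\le(1+\kappa)|x_1|+|e|$. Thus either $|x|\le2|e|$, or $|x_1|\ge|x|/(2+2\kappa)$. In the latter case,

$$|e||x|\ge-x^*\operatorname{Im}H(s)\,x\ge(c_1\omega-c_2\sigma/\omega)|x|^2$$

with $c_1,c_2>0$. Hence there is a constant $K$ such that

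$$\|H(s)^{-1}\|\le c/\omega\qquad\text{when }\omega\ge K\sqrt\sigma,\ |s|\le\Omega.\tag{8}$$

For $\omega<K\sqrt\sigma$ we use (6). Together these bounds give $\|H(s)^{-1}\|\le c(1+\sigma^{-1/2})$, and (1) yields $g(T)\le c\sqrt T$.

If $C$ is LTI, then $C\in\mathcal G_\kappa$ by Proposition 1 and the end of Step 3, and we may take $Y=C$. By Assumption 1(iii), $C(s)(1-e^{-s})/s$ is the transform of an integrable function. So $C$ is continuous at the origin, and $H^{-1}$ is bounded near it. Away from the origin, (6) and (8) bound $H^{-1}$. Thus $H^{-1}\in\mathcal H_\infty$ and $g$ is bounded. ∎

## 5 Extremal Examples

The two constructions below complete the proof of Theorem 2.

### 5.1 Feedback Connection of Two Linear Systems

High-frequency flexible modes are a known source of input-output instability in NI loops (Opmeer, 2011). In this example both components are stable, and both the static and the instantaneous loop gain are zero.

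Let $\omega_k=4^k$, and define

$$U(s)=\sum_{k\ge1}\frac{\omega_k}{s^2+\omega_k^2},\quad W(s)=U(s)+U(s+1),\quad C=\frac W{1-W},\quad P=-\frac s{s+1}.$$

The system $P$ is SNI and has norm one.

For large $|s|$ with $\omega\ge0$, let $k$ be the unique index with $|s|/2\le\omega_k<2|s|$. The terms of $W$ with index $i\ne k$ are $O(\omega_i/\max\{|s|,\omega_i\}^2)$, and they sum to $O(1/|s|)$. Partial fractions in the terms with index $k$ give

$$W(s)=w(s-j\omega_k)+O(1/|s|),\qquad w(z)=\frac1{2j}\Big(\frac1z+\frac1{z+1}\Big).\tag{9}$$

**Stability and the NI property.** We have $\operatorname{Im}w(z)<0$ for $\operatorname{Re}z\ge0$, $z\ne0$, and $w(\infty)=0$. So $|1-w|$ is bounded away from zero on some half-plane $\operatorname{Re}z\ge-\eta$, with $\eta>0$. By (9), the same holds for $|1-W|$ at large $|s|$.

Away from poles, $\operatorname{Im}W<0$ for $\sigma\ge0$ and $\omega>0$. Also, $0<W<2/3$ on $[0,\infty)$. Thus $1-W$ has no zero in the closed right half-plane. After reducing $\eta$, the function $C$ is bounded and holomorphic on $\sigma>-\eta$. It is NI because $\operatorname{Im}C=\operatorname{Im}W/|1-W|^2$.

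**Assumption 1.** Since $P(0)=0$ and $0<C(0)<2$, item (i) holds with $\Xi=\operatorname{diag}(4,-1)$ and $\epsilon=1$. By (9), $C(s)\to0$ uniformly in $\omega$ as $\sigma\to\infty$. Applying (1) with $\Delta=1/\sigma$ shows that $C$ has arbitrarily small window gains, which gives (ii). For compactly supported $u$, we have $e^{\eta t}Cu\in\mathcal L_2$, which gives (iii).

**Growth of the gain.** With $d_1=0$, the transfer function from $d_2$ to $u_1$ is

$$\Lambda=\frac C{1-PC}=\frac W{1-W/(s+1)}.$$

Fix $\sigma_1>0$ with $|W|\le1/2$ on $\operatorname{Re}s\ge\sigma_1$. By (9), $\Lambda(z+j\omega_k)\to w(z)$ boundedly on the line $\operatorname{Re}z=\sigma_1$.

Take $d_2=e^{j\omega_kt}$; complex inputs do not change the gain of a real linear operator. Then $e^{-j\omega_kt}u_1$ has transform $\Lambda(z+j\omega_k)/z$. By dominated convergence and Plancherel's theorem, it tends in $\mathcal L_2[0,T]$ to $(t+1-e^{-t})/(2j)$. Therefore

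$$g(T)^2\ge\frac1{4T}\int_0^Tt^2dt=\frac{T^2}{12}.$$

### 5.2 Feedback Connection of Linear and Nonlinear SNI Systems

Let $P=1/(s+1)$, which satisfies the conditions on $P$ in Theorem 2(b). Its partner reads the start of its input and uses it to tune a slow resonance. Define

$$f(s)=\frac1{s^2+1}+\frac1{s+1},\qquad V=\frac34\,\frac f{1+f}=\frac{3(s^2+s+2)}{4(s^3+2s^2+2s+3)}.$$

The denominator is Hurwitz, and $\operatorname{Im}V(j\omega)\le0$ for $\omega>0$ because $\operatorname{Im}f(j\omega)<0$ away from $\omega=1$. Also $V(0)=1/2$ and $V(j)=3/4$.

Choose $M\ge1$ with $|V(j\omega)|\le M\min\{1,1/\omega\}$ for $\omega>0$. Put $r_0=32M$ and $\delta=1/r_0$. For $r\ge r_0$, set

$$G_r(s)=\frac1{4(s+1)}+e^{-2\delta s}V(rs),$$

and define

$$Cu=G_{r(u)}u,\qquad r(u)=r_0+\|\Gamma_\delta u\|.$$

This system is causal, since $r(u)$ is known at time $\delta$ and has no effect before time $2\delta$.

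**The SNI property.** For $\omega>0$,

$$\operatorname{Im}\big(e^{-2j\delta\omega}V(jr\omega)\big)\le|e^{-2j\delta\omega}-1|\,|V(jr\omega)|\le\frac1{16}\min\{\omega,1/\omega\}\le\frac\omega{8(1+\omega^2)}.$$

Hence $\operatorname{Im}G_r(j\omega)\le-\omega/(8+8\omega^2)$ and $\|G_r\|_\infty\le M+1/4$, uniformly in $r$. So $C$ is SNI. It is Lipschitz on bounded sets because

$$\|G_r-G_{r'}\|_\infty\le\frac{|r-r'|}{r_0}\sup_\omega|\omega V'(j\omega)|.$$

**Assumption 1.** All the impulse responses are integrable, which gives (iii). We have $\overline{Pu}=\bar u$ and $\overline{Cu}=\frac34\bar u$, so (i) holds with $\Xi=\operatorname{diag}(3,-4)$ and $\epsilon=1$.

For (ii), let $\Delta\le\delta$, and let two inputs agree up to time $T$. If $T\le\delta$, both delayed terms vanish on $[0,T+\Delta]$. If $T\ge\delta$, the inputs select the same $r$, and the delayed terms agree on that interval. Thus $C$ has window gain $(\Delta/4,\Delta)$, and $P$ has window gain $(\Delta,\Delta)$.

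**Growth of the gain.** Let $\Theta_r=1-PG_r$. Since $V(j)=3/4$, we have $\Theta_r(j/r)=O(1/r)$. The derivative of $\Theta_r$ along the imaginary axis is $O(r)$, uniformly in $\omega$. Hence

$$|\Theta_r(j\omega)|\le c\big(1/r+r|\omega-1/r|\big).$$

For $T\ge r_0^2$, take $r=\sqrt T$. Fix a nonzero real $\phi\in C_c^\infty(1/2,1)$, and put $v(t)=\phi(t/T)e^{jt/r}$. Plancherel's theorem gives

$$\|\Theta_rv\|\le c_1(1/r+r/T)\|v\|=2c_1T^{-1/2}\|v\|.$$

Since $\Theta_r$ is real, the same inequality holds for a nonzero signal $v'$ that is the real or the imaginary part of $v$.

Choose $u_0$ supported in $[0,\delta]$ with $\|u_0\|=r-r_0$. For every amplitude $A$, the input $u_2=u_0+Av'$ is supported in $[0,T]$ and selects this value of $r$. Together with $u_1=Cu_2$, it solves the loop equations for $d_1=0$ and $d_2=\Theta_ru_2$. Letting $A\to\infty$ gives

$$g(T)\ge\frac{\|v'\|}{\|\Theta_rv'\|}\ge\frac{\sqrt T}{2c_1}.\qquad∎$$

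## 6 Conclusions and Future Directions

The finite-frequency NI property holds exactly when all trajectories have LTI NI models with a common gain bound. Under Assumption 1, the worst closed-loop gain on $[0,T]$ has order $T$. For the rational plants of Theorem 2(b), it has order $\sqrt T$, and this growth comes from the dependence of the model on the input.

Proposition 1 uses the whole family of bands in Definition 1. We do not know whether one band already forces linear trajectories. It also remains open whether Theorem 2(a) holds when the window length in Assumption 1(ii) depends on time.
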